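# Tight Error Bounds for Sum-Up Rounding of Constant Controls on Oversampling Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mixed-integer model predictive control with oversampling, sum-up rounding restarts at every sampling instant and acts on a constant relaxed control. We determine its worst-case error in this situation. Consider $n$ modes and a sampling interval that is $N\ge2$ times the largest admissible cell width. We give an exact formula for the worst case over all constant controls and all rounding grids, equidistant or not. The worst lag, in units of that width, lies at most $1/4$ below $\frac12+Y-Y^2/\ln N$, where $Y=\min\{\ln\frac n2,\frac12\ln N\}$. For many modes it grows like $\frac14\ln N$, a quarter of the tight bound for time-varying controls. On equidistant grids the upper bound remains valid, and the constant $\frac14$ cannot be lowered by more than 4%. For fixed $n$, we also find the exact rate at which the harmonic bound is approached on these grids.

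**Index Terms.** Sum-Up Rounding, Integer Approximation, Oversampling, Model Predictive Control.

## I. Introduction

The integer approximation framework of Sager et al. [2] solves a relaxed optimal control problem and then restores integer feasibility by sum-up rounding (SUR). The resulting state error is bounded by a multiple of the integrated control error. Kirches et al. [3] determine the worst case of the latter. With $n$ modes and $N$ equal cells, a mode can lag behind its relaxed share by $\sum_{i=2}^{\min\{n,N+1\}}1/i$ cell widths, and by no more.

Makarow and Kirches [1] use this harmonic bound in mixed-integer model predictive control (MPC). They round the relaxed feedback on a fine grid inside each sampling interval and derive a switching rate for practical stability. In their scheme, SUR starts from zero error, receives a *constant* input, and runs for a *limited time*. The standard worst case, in contrast, changes its input in every cell. We therefore ask how large the error of SUR can become within one oversampled interval.

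The same greedy rule is studied in cup games [4], fair scheduling [5], and the chairman assignment problem [6]. The closest earlier work is that of Adler et al. [5]. They prove a harmonic bound and show that a lag of order $\ln n$ occurs even for fixed weights if time is unlimited, see also [7, Sec. 1]. We thus claim no novelty for the limit $N\to\infty$. The long-run dynamics under constant input are studied in [8], [9]. Other rounding rules, such as that of Tijdeman [10], keep the error below one cell. Our subject is SUR itself, for which we know of no earlier bound that exploits a constant input and a finite horizon together.

*Contributions.* Section II defines the worst-case lag. As in [2], we admit all grids of a given maximum cell width. Section III bounds the lag by a finite-dimensional program and evaluates this program up to $1/4$. In Section IV, we show that the bound is exact for all $n\ge2$ and $N\ge2$ (Theorem 4.2). For the equidistant grids of [1], Theorem 4.3 gives three further results:

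- For $n\ge2\sqrt N$, the worst lag lies between $\frac16\log_2N\approx0.2404\ln N$ and $\frac12+\frac14\ln N$.
- For fixed $n\ge3$, its distance to the harmonic bound is asymptotic to an explicit multiple of $N^{-1/(n-2)}$.
- As $n\to\infty$, it is asymptotic to $\ln n$ if and only if $N$ is superpolynomial in $n$. Time-varying controls need only $n-1$ cells.

Section V transfers the bound to MPC, and Section VI gives examples.

*Notation.* Let $H_k:=\sum_{i=1}^k1/i$ and $\mathbb U^n:=\{u\in[0,1]^n\mid\sum_iu_i=1\}$. The $j$th unit vector is $e_j$, and $\|\cdot\|$ is the Euclidean norm. We write $K'_+$ for a right derivative. Empty sums are zero and empty products are one.

## II. Problem Formulation

### A. Rounding a Constant Control

Consider $n\ge2$ modes and a relaxed control $u\in\mathbb U^n$ that is held for a time $\Delta t$. We call $u_i$ the *weight* of mode $i$. All rounding cells have width at most $\delta t$. We measure time in units of $\delta t$ and put $N:=\Delta t/\delta t$. In [1], the numbers $n$ and $N$ are denoted by $|\Omega|$ and $N_{\rm os}$.

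A *grid* is a finite partition of $[0,N]$ into cells of width at most one. Starting from $\theta(0)=0$, SUR treats the cell $[t-w,t]$ by
$$
j\in\operatorname*{arg\,max}_i\,\{\theta_i(t-w)+wu_i\},\qquad \theta(t)=\theta(t-w)+w(u-e_j).\tag{1}
$$
Ties are resolved in any way. We call $\theta_i(t-w)+wu_i$ the *score* of mode $i$. Interpolated linearly, $\theta$ is the integrated difference between the relaxed and the rounded control, and $\sum_i\theta_i=0$.

### B. Worst-Case Errors

The worst-case *lag* is
$$
W(n,N):=\sup\ \max_{i}\max_{t\in[0,N]}\theta_i(t),
$$
where the supremum runs over all $u\in\mathbb U^n$, all grids, and all runs of (1). For integer $N$, let $W_{\rm eq}(n,N)\le W(n,N)$ be the same supremum for the grid of $N$ unit cells.

The scores in a cell add up to $w>0$, so a mode of weight zero is never selected. Hence $W$ and $W_{\rm eq}$ are nondecreasing in $n$. They are nondecreasing in $N$ because runs can be continued.

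Negative errors are easy to bound. A component of $\theta$ decreases only when its mode is selected, and then it ends at a value of at least $w/n-w\ge-(1-1/n)$. Equal weights attain this value in a first cell of unit width. The worst case of $\|\theta\|_\infty$ is therefore
$$
E(n,N):=\max\{W(n,N),\,1-1/n\},\tag{2}
$$
and it remains to find $W$.

## III. Upper Error Bound

For $N\ge2$, consider the program
$$
\begin{aligned}
G(n,N):=\max_{k,\,a}\quad&H_k-1-\sum_{i=2}^{k-1}\frac{a_i}{i(i+1)}\\
\text{s.t.}\quad&k\in\{2,\dots,n\},\quad a_2,\dots,a_{k-1}>0,\\
&a_2\le1,\quad\prod_{i=2}^{k-1}\Big(1+\frac1{a_i}\Big)\le N.
\end{aligned}\tag{3}
$$
For $k=2$ there are no variables $a_i$. The objective can also be written as
$$
\frac12+\sum_{i=2}^{k-1}\frac{i-a_i}{i(i+1)}.\tag{4}
$$
Each harmonic increment $1/(i+1)$ is thus reduced by the fraction $a_i/i$, and it multiplies the time required by $1+1/a_i$.

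**Proposition 3.1** (Upper Bound). For all $n\ge2$ and $N\ge2$, we have $W(n,N)\le G(n,N)$.

The proof in Appendix A uses the convex minorant of the largest error as a function of time. A mode that is selected for the last time while this minorant rises with slope $p$ must have weight at least $p$. Since the input is constant, this weight remains unavailable to the other modes afterwards.

The next result reduces (3) to one scalar equation for each $k$. It also provides the condition that we need to realize a maximizer by a run of SUR.

**Proposition 3.2** (Maximizers). Let $n\ge3$ and $N\ge2$. Program (3) has a maximizer for which the product equals $N$ and, for some $\lambda>0$,
$$
a_i=\sqrt{\lambda\,i(i+1)+\tfrac14}-\tfrac12,\tag{5}
$$
except that $a_2$ is capped at one. This maximizer satisfies $a_{i+1}\le a_i+1$ for $2\le i\le k-2$.

**Proposition 3.3** (Closed Form). Let $n\ge2$ and $N\ge2$, and define
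$$
B(n,N):=\frac12+Y-\frac{Y^2}{\ln N},\qquad Y:=\min\Big\{\ln\frac n2,\ \frac12\ln N\Big\}.
$$
Then $B(n,N)-\frac14\le G(n,N)\le B(n,N)$.

The proofs are in Appendices B and C.

## IV. Worst-Case Controls

The classical time-varying worst case keeps a set of modes at a common error and lets SUR remove them one at a time [3], [6]. We reproduce this pattern with constant weights. Lower bounds with fixed weights go back to [5]. Here the weights must also make the best use of the available time.

A *ladder* consists of integers $1=k_0<k_1<\dots<k_R$ with $k_1=2$ and durations $d_1,\dots,d_R>0$ with $d_1=1$. We put
$$
g_r:=k_r-k_{r-1},\qquad\sigma_r:=g_r/d_r,\qquad\tau_r:=d_1+\dots+d_r,
$$
and require $\sigma_1\ge\dots\ge\sigma_R$. With $\sigma_{R+1}:=0$, define
$$
\nu_r:=\frac{\sigma_r-\sigma_{r+1}}{k_r},\qquad p_r:=\sum_{l\ge r}\nu_l.
$$
Mode $1$ gets the weight $p_1$, and the modes $k_{r-1}<j\le k_r$ get the weight $p_r$. Exchanging the order of summation gives
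$$
\sum_ju_j=\sum_lk_l\nu_l=1,\qquad\sum_{j\le k_{r-1}}(u_j-p_r)=\sum_{l<r}k_l\nu_l=1-\sigma_r.\tag{6}
$$
The *height* of the ladder is $\Lambda:=\sum_rp_rd_r=\sum_r\tau_r\nu_r$. Summation by parts yields
$$
\Lambda=\frac12+\sum_{r=1}^{R-1}\frac{g_{r+1}}{k_{r+1}}\Big(1-\frac{\tau_r\sigma_{r+1}}{k_r}\Big).\tag{7}
$$

**Proposition 4.1** (Realization of Ladders). Consider a ladder and its weights.

(a) If $g_r=1$ for all $r$, then some run of SUR on some grid of $[0,\tau_R]$ satisfies $\theta_1(\tau_R)=\Lambda$.

(b) Suppose that, for all $r<R$,
$$
q_r:=\frac{d_{r+1}}{d_r}\in\mathbb N,\qquad\frac{g_rq_r-g_{r+1}}{k_r}\in\mathbb N_0.\tag{8}
$$
Then some run on the grid of unit cells satisfies $\theta_1(\tau_R)=\Lambda$.

In both cases, and under any prescribed tie-breaking rule, nearby constant controls produce lags arbitrarily close to $\Lambda$.

The proof is in Appendix D. We can now state the main result.

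**Theorem 4.2** (Tight Bound for Constant Controls). For all $n\ge2$ and all real $N\ge2$, the worst-case lag over all grids of cell width at most one is
$$
W(n,N)=G(n,N).
$$
The supremum is the same for every tie-breaking rule. In particular, $B-\frac14\le W\le B$. Thus $W(n,N)\le\frac12+\frac14\ln N$ for every $n$, and $W(n,N)\ge\frac14+\frac14\ln N$ for $n\ge2\sqrt N$.

*Proof.* Proposition 3.1 gives $W\le G$. For the converse, take the maximizer $(k,a)$ of Proposition 3.2, or $k=2$ if $n=2$. Set $R:=k-1$, $k_r:=r+1$, $d_1:=1$, and $d_{r+1}:=\tau_r/a_{r+1}$.

From $a_2\le1$ we get $d_2\ge d_1$. For $2\le r<R$, we have $\tau_r=(a_r+1)d_r$, so $a_{r+1}\le a_r+1$ gives $d_{r+1}\ge d_r$. These data therefore form a ladder. Its duration is $\tau_R=\prod_i(1+1/a_i)\le N$, and its height (7) equals (4). Proposition 4.1(a) gives $W\ge G$. The remaining claims follow from Proposition 3.3. ∎

The grids in this proof may contain many short cells. The next result shows how much of the lower bound persists on equidistant grids.

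**Theorem 4.3** (Equidistant Oversampling). Let $N\ge2$ be an integer.

(a) If $N\ge(4^R-1)/3$ and $n\ge2^R$ for some $R\in\mathbb N$, then $W_{\rm eq}(n,N)\ge\frac R3+\frac29(1-4^{-R})$. Consequently,
$$
\tfrac16\log_2N\le W_{\rm eq}(n,N)\le\tfrac12+\tfrac14\ln N\qquad\text{for }n\ge2\sqrt N.
$$

(b) For fixed $n\ge3$ and $N\to\infty$, both $W_{\rm eq}(n,N)$ and $W(n,N)$ equal
$$
H_n-1-(n-2+o(1))\Big(\frac{2}{n!\,(n-1)!\,N}\Big)^{1/(n-2)}.
$$

(c) Let $N=N(n)$ and $n\to\infty$. Then $W_{\rm eq}(n,N)/\ln n\to1$ if and only if $\ln N/\ln n\to\infty$.

*Proof.* (a) Take $k_r=2^r$ and $d_r=4^{r-1}$. The second quotient in (8) equals one, $\tau_r=(4^r-1)/3$, and the $r$th summand in (7) is $\frac13+\frac164^{-r}$. Proposition 4.1(b) gives the first claim.

For the second claim, choose $R=\lfloor\log_4(3N+1)\rfloor$. Then $2^R\le2\sqrt N$, and the height is at least $\frac13(\log_4(3N)-1)+\frac16\ge\frac16\log_2N$. The upper bound follows from Theorem 4.2.

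(b) Let $\varepsilon:=(2/(n!\,(n-1)!\,N))^{1/(n-2)}$. Points of (3) with $k<n$ have a value of at most $H_n-1-1/n$. For $k=n$, we have $\prod_ia_i\ge1/N$ and $\prod_{i=2}^{n-1}i(i+1)=n!\,(n-1)!/2$. The inequality of arithmetic and geometric means gives
$$
\sum_{i=2}^{n-1}\frac{a_i}{i(i+1)}\ge(n-2)\varepsilon.
$$
Hence $W\le H_n-1-(n-2)\varepsilon$ for large $N$.

Conversely, take $R=n-1$ and $k_r=r+1$. Let $q_r$ be the largest integer with
$$
q_r\equiv1\pmod{r+1},\qquad 1+q_r\le\frac1{\varepsilon(r+1)(r+2)}.
$$
For large $N$, this defines a ladder that satisfies (8), and $\tau_R\le\prod_{r<R}(1+q_r)\le N$. All $q_r$ tend to infinity, so $\tau_r\sigma_{r+1}\sim1/q_r\sim\varepsilon(r+1)(r+2)$. By (7), the height is $H_n-1-(n-2+o(1))\varepsilon$.

(c) Suppose that $N\le n^\beta$ along a subsequence, with $\beta\ge2$ fixed. Along it, $W_{\rm eq}\le B(n,n^\beta)=(1-1/\beta+o(1))\ln n$.

For the converse, fix an integer $b\ge2$ and let $n\ge2b$. Put $g_{r+1}:=1$ if $k_r<2b$, and $g_{r+1}:=2^m$ if $2^mb\le k_r<2^{m+1}b$ with $m\ge1$. Stop at the largest $k_R\le n$. Then $k_R>n/2$ and $R\le b(2+\log_2n)$.

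By construction, $g_r$ divides $k_r$, $g_{r+1}\in\{g_r,2g_r\}$, and $2g_r\le k_r\le2bg_r$. Hence $q_r:=k_{r+1}/g_r$ is an integer in $[2,2b+2]$. The second quotient in (8) equals one, which also shows $\sigma_r>\sigma_{r+1}$. The duration $\tau_R\le(2b+3)^R$ of this ladder is polynomial in $n$.

Since $\tau_r\le2d_r$, we have
$$
\frac{\tau_r\sigma_{r+1}}{k_r}\le\frac{2g_rg_{r+1}}{k_rk_{r+1}}\le\frac{g_{r+1}}{k_{r+1}}.
$$
The $r$th summand in (7) is therefore at least
$$
\frac{g_{r+1}k_r}{k_{r+1}^2}\ge\Big(\frac{k_r}{k_{r+1}}\Big)^2\ln\frac{k_{r+1}}{k_r}.
$$
For $k_r\ge b$ we have $k_{r+1}/k_r\le1+1/b$, so $\Lambda\ge(1+1/b)^{-2}\ln(n/(2b))$. If $\ln N/\ln n\to\infty$, then $\tau_R\le N$ for large $n$. The claim follows because $b$ is arbitrary and $W_{\rm eq}\le H_n-1\le\ln n$. ∎

## V. Practical Set-Point Stabilization

We return to physical time. Let $f_1,\dots,f_n$ be the vector fields of the modes. From a common initial state, let $\bar x$ solve $\dot x=\sum_iu_if_i(x)$, and let $\check x$ solve $\dot x=\sum_i\omega_i(t)f_i(x)$ with the rounded control $\omega$.

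**Assumption 1** (Regularity). Both trajectories exist on $[0,\Delta t]$ and remain in a set on which every $f_i$ is $L$-Lipschitz. The matrix $\Phi(t):=[f_1(\bar x(t)),\dots,f_n(\bar x(t))]$ satisfies $\|\Phi\|_*\le M$ and $\|\dot\Phi\|_*\le C$ almost everywhere. Here $\|\cdot\|_*$ is the operator norm from the maximum norm to the Euclidean norm.

We use the following robustness result [1, Prop. 3.2]. Suppose that Assumptions 1–4 of [1] hold (steady state, stage cost bounds, constraint sets, and terminal control law). Let $V$ be the optimal value function, let $\{V\le\rho\}$ be a compact sublevel set in the feasible set, and let $\mathcal P:=\{V\le\kappa\}$ with $0<\kappa<\rho$. Then there is a $\gamma>0$ with the following property. If the rounded successor state is within $\gamma$ of the predicted one throughout $\{V\le\rho\}$, then the origin is $\mathcal P$-practically asymptotically stable in that set.

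**Corollary 5.1** (Sufficient Oversampling). Under Assumption 1 and for $N\ge2$,
$$
\|\check x(\Delta t)-\bar x(\Delta t)\|\le(M+C\Delta t)\,\mathrm e^{L\Delta t}\,\frac{\Delta t}{N}\max\Big\{G(n,N),\,1-\frac1n\Big\}.\tag{9}
$$
In the setting above with $N$ equal cells, suppose that Assumption 1 holds uniformly on $\{V\le\rho\}$ and that the predicted successor state is $\bar x(\Delta t)$. If the right-hand side of (9) is at most $\gamma$, then the origin is $\mathcal P$-practically asymptotically stable in $\{V\le\rho\}$.

*Proof.* As in [2], we write
$$
\bar x(t)-\check x(t)=\int_0^t\Phi\,(u-\omega)\,\mathrm ds+\int_0^t\sum_i\omega_i\big(f_i(\bar x)-f_i(\check x)\big)\,\mathrm ds.
$$
Integration by parts bounds the first term by $(M+C\Delta t)\,\delta t\,E(n,N)$. Grönwall's lemma, (2), and Theorem 4.2 give (9). The cited result gives stability. ∎

**Remark 1** (Prediction Model). The model in [1] is the convex combination of the sampled flows of the modes. It equals $\bar x(\Delta t)$ if, for example, $f_i(x)=Ax+b_i$. In general the two differ. For $f_{1,2}(x)=\pm x$ and $u=(\frac12,\frac12)$, they are $x\cosh\Delta t$ and $x$. Faster SUR does not remove this difference, which is why Corollary 5.1 contains a hypothesis on the model.

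## VI. Numerical Examples

The ladder of Theorem 4.3(a) with $R=2$ has the weights $u=\frac18(3,3,1,1)$. On five unit cells, with ties going to the largest index, SUR selects the modes $2,1,4,3,2$. The successive values of $8\theta$ are
$$
(3,-5,1,1),\quad(-2,-2,2,2),\quad(1,1,3,-5),\quad(4,4,-4,-4),\quad(7,-1,-3,-3).
$$
The lag $0.875$ is close to $B(4,5)\approx0.895$, whereas the harmonic bound is $13/12$. For $R=3$, we obtain the lag $39/32\approx1.219$ on 21 cells. No constant control exceeds $1.262$ on that grid, whatever the number of modes.

Table I evaluates the bounds for $N=30$, the largest oversampling factor used in [1]. The improvement is small for few modes and exceeds a factor of two for 27 modes.

**Table I.** Lag bounds for $N=30$ in units of $\delta t$, rounded to two decimals.

| $n$ | 3 | 4 | 8 | 27 | 64 |
|---|---|---|---|---|---|
| Harmonic bound $H_{\min\{n,N+1\}}-1$ | 0.83 | 1.08 | 1.72 | 2.89 | 3.03 |
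| Closed form $B(n,N)$ | 0.86 | 1.05 | 1.32 | 1.35 | 1.35 |
| Exact value $W(n,N)$ | 0.83 | 1.03 | 1.31 | 1.35 | 1.35 |

## VII. Conclusion

We have determined the worst-case error of SUR for constant relaxed controls over all grids of a given maximum cell width. Under a constant input, each increment of the harmonic sum multiplies the time required. As a result, the lag within one sampling interval is at most $\frac12+\frac14\ln N$ for any number of modes. For equidistant grids and many modes, we have located the coefficient of $\ln N$ between $1/(6\ln2)$ and $1/4$. Its exact value on these grids remains open.

## Appendix

### A. Proof of Proposition 3.1

Fix a run. Its largest lag $\Theta=\theta_{i_0}(T)$ is attained at a grid point $T\le N$, and we may assume $\Theta>0$. We count time backwards from $T$.

**1) Convex minorant.** For every grid point $T-\tau\in[0,T]$, let $h(\tau):=\max_i\theta_i(T-\tau)$. Then $h\ge0$, $h(0)=\Theta$, and $h(T)=0$.

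Let $\hat h$ be the greatest convex minorant of these finitely many values. It is piecewise affine with vertices $0=\tau_0<\dots<\tau_R=T$, at which $\hat h=h$. Let $-p_r$ be its slope on $(\tau_{r-1},\tau_r)$. Since $\hat h\ge0=\hat h(T)$, we have $p_1\ge\dots\ge p_R\ge p_{R+1}:=0$. With $\nu_r:=p_r-p_{r+1}$,
$$
\hat h(\tau)=\sum_r\nu_r\max\{\tau_r-\tau,0\},\qquad\Theta=\sum_r\tau_r\nu_r.\tag{10}
$$

**2) Lower bounds on the weights.** Call a mode *active* if it is $i_0$ or is selected in $[0,T]$. For an active mode $j\ne i_0$, let its last cell in $[0,T]$ have width $w_j$ and end at $T-b_j$. Put $b_{i_0}:=0$ and $w_{i_0}:=0$. By (1) and the choice of $i_0$, every active mode satisfies
$$
\theta_j(T-b_j)+w_j\ge h(b_j)\ge\hat h(b_j).
$$
Define $r(j)$ by $\tau_{r(j)-1}\le b_j<\tau_{r(j)}$. Let $k_l\le n$ be the number of active modes with $r(j)\le l$.

Let $c_{jl}$ be the total time for which mode $j$ is selected in $[T-\tau_l,T]$. If $j$ is active and $r(j)\le l$, then
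$$
w_j\le c_{jl}=\theta_j(T-\tau_l)-\theta_j(T-b_j)+u_j(\tau_l-b_j).
$$
Since $\theta_j(T-\tau_l)\le\hat h(\tau_l)$, it follows that
$$
0\le c_{jl}-w_j\le\hat h(\tau_l)-\hat h(b_j)+u_j(\tau_l-b_j).\tag{11}
$$
For $l=r(j)$, the right-hand side is $(u_j-p_l)(\tau_l-b_j)$. Hence
$$
u_j\ge p_{r(j)}\quad\text{for every active mode }j.\tag{12}
$$

**3) Balance of time.** Fix $l\in\{1,\dots,R\}$. If $r(j)\le l$, then (11), (12), and (10) give
$$
c_{jl}-u_j\tau_l\le w_j+\hat h(\tau_l)-\hat h(b_j)-p_{r(j)}b_j=w_j-\sum_{r\ge r(j)}\nu_r\min\{\tau_r,\tau_l\}.
$$
If $r(j)>l$, then $c_{jl}=0$, and (12) gives
$$
c_{jl}-u_j\tau_l\le-p_{r(j)}\tau_l=-\sum_{r\ge r(j)}\nu_r\min\{\tau_r,\tau_l\}.
$$
Inactive modes satisfy $c_{jl}-u_j\tau_l\le0$.

We add these inequalities over all modes. The left-hand sides sum to zero. The terms $w_j$ sum to at most $k_l-1$, because $w_{i_0}=0$. Therefore the function
$$
K(\tau):=1+\sum_rk_r\nu_r\min\{\tau_r,\tau\}
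$$
satisfies
$$
K(\tau_l)\le k_l,\qquad l=1,\dots,R.\tag{13}
$$
It is concave and nondecreasing, with $K(0)=1<K(T)$ and $K'_+(T)=0$. By (12), we also have $K'_+(0)=\sum_{j\text{ active}}p_{r(j)}\le1$.

**4) Reduction to the program.** Let $k:=\lceil K(T)\rceil\in\{2,\dots,n\}$. For $1\le i<k$, let $s_i$ be the unique point with $K(s_i)=i$, and put $s_k:=T$. The increments $\phi_i:=K(s_i)-K(s_{i-1})$ equal one, except that $\phi_k\in(0,1]$.

If $\tau_r\in(s_{i-1},s_i]$, then $K(\tau_r)>i-1$, so the integer $k_r$ is at least $i$ by (13). Moreover,
$$
K(\tau)-\tau K'_+(\tau)=1+\sum_{\tau_r\le\tau}k_r\nu_r\tau_r.
$$
With (10), we obtain
$$
\Theta\le\sum_{i=2}^k\frac1i\Big[K(\tau)-\tau K'_+(\tau)\Big]_{s_{i-1}}^{s_i}=\sum_{i=2}^k\frac{\phi_i}i-\sum_{i=2}^{k-1}\frac{s_iK'_+(s_i)}{i(i+1)}.
$$
Put $a_i:=s_i/(s_{i+1}-s_i)$. Concavity gives $s_iK'_+(s_i)\ge\phi_{i+1}a_i$, so
$$
\Theta\le\frac12+\sum_{i=2}^{k-1}\phi_{i+1}\frac{i-a_i}{i(i+1)}.\tag{14}
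$$
For $k=2$, the proof is complete. For $k\ge3$, the bound $K'_+\le1$ implies $s_2\ge1$, and thus $\prod_i(1+1/a_i)=s_k/s_2\le N$.

If $k=3$, then $a_2\ge1/(N-1)$. Hence (14) is at most the value of (4) at $a_2=1/(N-1)$, which is feasible because $N\ge2$.

If $k\ge4$, concavity gives $s_3-s_2\ge s_2$, that is, $a_2\le1$. We drop the last term of (14) if it is negative, and replace $\phi_k$ by one otherwise. In both cases, $\Theta$ is bounded by the value of a feasible point of (3). ∎

### B. Proof of Proposition 3.2

Feasibility implies $a_i\ge1/(N-1)$, and the objective tends to $-\infty$ if some $a_i\to\infty$. So the maximum is attained. Choose a maximizer with the smallest $k$.

The feasible point $k=3$, $a_2=1$ has the value $2/3$, so $k\ge3$. The product equals $N$, since otherwise $a_2$ could be decreased. For $k=3$ there is nothing more to prove.

Let $k\ge4$. The gradients of the active constraints are linearly independent. The Karush–Kuhn–Tucker conditions, with the constraint written as $\sum_i\ln(1+1/a_i)\le\ln N$, give
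$$
a_i(a_i+1)=\lambda\,i(i+1)\qquad\text{for }i\ge3.
$$
For $i=2$, they give either the same equation or $a_2=1$ and $\lambda\ge\frac13$. This proves (5).

Minimality of $k$ and (4) imply $a_{k-1}<k-1$, so $\lambda<1$. The right-hand side of (5) equals
$$
\sqrt{\lambda(i+\tfrac12)^2+\tfrac{1-\lambda}4}-\tfrac12
$$
and is thus $1$-Lipschitz in $i$. It only remains to exclude the case $a_2=1$, $a_3>2$.

In that case $\lambda>\frac12$. Put $i:=k-1\ge3$ and $a:=a_i$. Then
$$
a(a+1)>\tfrac12i(i+1)\ge\tfrac{2i}3\big(\tfrac{2i}3+1\big),
$$
so $a>2i/3$. Delete $a_i$ and replace $a_2=1$ by $a/(a+2)$. This preserves the product and changes (4) by
$$
\frac1{3(a+2)}-\frac{i-a}{i(i+1)}.
$$
The function $(i-a)(a+2)$ decreases for $a\ge2i/3$. Hence $3(i-a)(a+2)<i(\frac{2i}3+2)\le i(i+1)$. The change is therefore positive, which contradicts optimality. ∎

### C. Proof of Proposition 3.3

**1) Upper bound.** For a feasible point, let $x_i:=\ln(1+1/a_i)$ and $y_i:=\ln(1+1/i)$. On $[a_i,a_i+1]$, consider $\alpha(s):=s/(i+s-a_i)$. Direct integration over this interval gives
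$$
\int\frac{\mathrm ds}s=x_i,\qquad\int\alpha\,\frac{\mathrm ds}s=y_i,\qquad\int\alpha(1-\alpha)\frac{\mathrm ds}s=\frac{i-a_i}{i(i+1)}.
$$
By the Cauchy–Schwarz inequality, the last quantity is at most $y_i-y_i^2/x_i$.

We have $\sum_iy_i=y:=\ln(k/2)$ and $\sum_ix_i\le\ln N$. A second application of Cauchy–Schwarz bounds (4) by $\frac12+y-y^2/\ln N$. The maximum of this expression over $0\le y\le\ln(n/2)$ is $B(n,N)$.

**2) Lower bound.** Let $k:=\min\{n,\lfloor2\sqrt N\rfloor\}$. If $k=2$, then $n=2$ or $N<9/4$. In both cases $B<\frac34$, while $G\ge\frac12$.

Otherwise, put $y:=\ln(k/2)$ and $\beta:=(\ln N)/y\ge2$. Define $a_i$ by $1+1/a_i=(1+1/i)^\beta$, so that the product in (3) equals $N$. Bernoulli's inequality gives $a_i\le i/\beta$, and in particular $a_2\le1$.

Since $H_k-\ln k$ exceeds Euler's constant, we have $H_k-\frac32\ge y-0.23$. Thus
$$
G\ge\frac12+\Big(1-\frac1\beta\Big)\Big(H_k-\frac32\Big)\ge\frac12+y-\frac{y^2}{\ln N}-0.23\Big(1-\frac1\beta\Big).
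$$
If $k=n$, then $y=Y$ and the claim follows. If $k<n$, then $\ln N=2Y$ and $0\le Y-y\le\ln\frac43<y$. In particular $y\ge Y/2$ and $\beta\le4$, so
$$
B-G\le\frac{(Y-y)^2}{2Y}+0.23\cdot\frac34\le\frac14\ln\frac43+0.1725<\frac14.\qquad∎
$$

### D. Proof of Proposition 4.1

We run the phases $r=R,R-1,\dots,1$, where phase $r$ has duration $d_r$. We maintain the following property. At the start of phase $r$, the modes $j\le k_r$ have a common error $h$, and all other modes have a smaller error. This holds for $r=R$ with $h=0$.

Fix a phase, write $d:=d_r$, and use the local time $t\in[0,d]$. Put $\ell(t):=h+p_rt$, and $\xi_j:=u_j-p_r\ge0$ for $j\le k_r$. The modes $j>k_r$ have weight at most $p_r$, so their errors and scores stay strictly below $\ell$.

It suffices to end the phase with the modes $j\le k_{r-1}$ at $\ell(d)$ and the modes $k_{r-1}<j\le k_r$ at $\ell(d)-1$. After phase $1$, we then have $\theta_1=\sum_rp_rd_r=\Lambda$.

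**1) Proof of (a).** Let $J:=\{j\le k_r\mid\xi_j>0\}$ and $z:=(\ell-\theta_j)_{j\in J}$. We regard $\xi$ as a vector indexed by $J$. By (6), $\|\xi\|_1=1-1/d$. Selecting $j\in J$ on a cell of width $w$ changes $z$ by $w(e_j-\xi)$ and increases $\sum_jz_j$ by $w/d$.

We will steer $z$ from $0$ to $\xi$ with cells in which SUR selects modes of $J$ only. This takes the time $d\|\xi\|_1=d-1$. In a final unit cell, all modes $j\le k_r$ then have the score $\ell(d)$, and selecting mode $k_r$ completes the phase. If $J$ is empty, then $d=1$ and only this final cell is needed.

We construct the cells backwards from $z=\xi$. Suppose that $z\ge0$ and $1/d<\|z\|_1<1$. Take a largest component $z_j$ and put
$$
w:=\min\Big\{1,\frac{z_j}{1-\xi_j}\Big\}>z_j,\qquad z':=z-w(e_j-\xi)\ge0.
$$
In a cell of width $w$ that starts from $z'$ and ends at time $t$, mode $j$ has the score $\ell(t)-z_j+w>\ell(t)$. Every other score is at most $\ell(t)$. So SUR selects $j$ and moves from $z'$ to $z$.

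Moreover, $\|z'\|_1\le(1-1/(d|J|))\|z\|_1$. After finitely many backward steps, we thus reach a vector $z\ge0$ with $t_*:=d\|z\|_1\le1$.

It remains to reach this vector from $0$. If $z\ne0$, use one cell of width $w_j:=z_j+\xi_jt_*$ for each $j\in J$, in order of nonincreasing $\xi_j$. These widths add up to $t_*\le1$. In a cell that ends at $t\le t_*$, a mode $i\in J$ has the score

- $\ell(t)+\xi_it>\ell(t)$ if it has not been selected yet,
- $\ell(t)+\xi_it-w_i\le\ell(t)$ otherwise.

The chosen order is therefore a run of SUR, with ties only between equal weights. It ends at $(w_j-\xi_jt_*)_{j\in J}=z$, as required.

**2) Proof of (b).** We break ties in favor of the largest index. The second quotient in (8), taken at index $l$, equals $\nu_ld_{l+1}$. Since $d_{l+1}$ divides $d$ for $l<r$, every $\xi_jd$ is a nonnegative integer.

Assign the quota $\xi_jd$ to each mode $j\le k_{r-1}$, the quota one to each mode $k_{r-1}<j\le k_r$, and the quota zero to the other modes. By (6), the quotas add up to $d$. We show by induction that no mode is selected more often than its quota during the phase.

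Consider the cell that ends at $t\le d$. A mode $j\le k_r$ that has been selected $c_j$ times so far has the score $\ell(t)+\xi_jt-c_j$. Hence a mode with exhausted quota has a score of at most $\ell(t)$, and equality requires $j\le k_{r-1}$.

If some mode $k_{r-1}<j\le k_r$ has not been selected yet, it has the score $\ell(t)$ and takes precedence over all exhausted modes. Otherwise, (6) gives
$$
\sum_{j\le k_{r-1}}(\xi_jt-c_j)=(1-\sigma_r)t-(t-1-g_r)=1+\sigma_r(d-t)>0,
$$
so some score exceeds $\ell(t)$. In neither case is an exhausted mode selected. After $d$ cells, all quotas are therefore met exactly, which gives the required errors.

**3) Arbitrary tie-breaking.** In both constructions, the selected mode has the smallest weight among the modes of maximal score. Replace $u_j$ by $(1-\varepsilon)u_j+\varepsilon/k_R$ for $j\le k_R$. For the same earlier selections, this changes the score of mode $j$ by $\varepsilon t(1/k_R-u_j)$, where $t$ is now the global time at the end of the cell.

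There are finitely many cells. For small $\varepsilon>0$, the new maximizers are thus exactly the old maximizers of smallest weight. Such modes have equal weights and equal errors, so they can be interchanged. By induction, every tie-breaking rule reproduces the constructed run up to relabeling, and the final lag is $\Lambda+O(\varepsilon)$. ∎
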